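\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\No}{\mathit{No}}
\newcommand{\win}{\mathit{win}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{A Cube-Root Law for Responsibility in Equitable Binary Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao proved that a deterministic Yes/No decision mechanism always has a counterfactually responsible individual only if it elects a dictator. This leaves open how small a responsible group can be when the agents must be treated equally.

This paper gives an exact formula for the smallest group size that a finite deterministic Yes/No mechanism can guarantee, for every monotone voting rule and every group of symmetries of that rule. Three rounds always suffice to attain it. If the mechanism is equitable and some group of at most $k$ agents is responsible for each outcome, then there are at most $k^3-k^2+k$ agents. This bound is attained when $k-1$ is a prime power. For every number $n$ of agents, an equitable mechanism can guarantee groups of size $O(n^{1/3})$ while giving each coalition exactly the power that it has under majority rule.
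\end{abstract}

\section{Introduction}

When an assembly decides by a majority ballot, only a group containing at least half of its members could have guaranteed a different result. Responsibility that is spread so widely is of little use for holding anyone to account. This is a form of the problem of many hands~\cite{thompson}. Naumov and Tao~\cite{nt25} showed that a multi-round Yes/No mechanism always has a responsible \emph{individual} exactly when each run gives some agent full control of the decision. Jiang and Naumov~\cite{jn25} left the design of mechanisms that minimise the responsibility gap as a direction for future research.

We ask how few hands are enough. Suppose that the designer is told which coalitions must be able to force each outcome and which permutations of the agents must leave the mechanism unchanged. Theorem~\ref{main} determines the least $k$ for which she can ensure that some group of at most $k$ agents is responsible for every outcome. All our theorems concern finite deterministic mechanisms with two outcomes.

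Without a symmetry requirement, the answer is the largest number of disjoint coalitions that can force the same outcome. For majority rule among $n$ agents who are treated equally, the answer depends on the meaning of equality.
\begin{itemize}
\item If all agents have the same role (\emph{equitable} mechanisms), it is $\Theta(n^{1/3})$. The lower bound $k^3-k^2+k\ge n$ is attained for infinitely many $n$ (Theorem~\ref{equitable}).
\item If every renaming of agents preserves the mechanism, but ballots may mention names (\emph{symmetric} mechanisms), it lies between $n^{1/3}$ and $4n^{1/3}$ for all odd $n$ and for almost all $n$. For infinitely many other $n$, it is at least of order $(n\log n)^{1/3}$ (Theorem~\ref{symmetric}).
\item If ballots can be permuted without being rewritten (\emph{anonymous} mechanisms), it is the least $k$ such that $k(k+1)>n$ (Theorem~\ref{anonymous}).
\end{itemize}
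For example, a majority ballot among $910$ agents can require a responsible group of $456$. The best anonymous mechanism with the same distribution of power requires $30$, and the best equitable one requires $10$. Earlier work is discussed next to the theorems to which it relates.

\section{Decision-making Mechanisms}

Consider a board of six members who are divided into two panels of three. To decide on a motion, each member names one person from her own panel, possibly herself. Anyone who is named at least twice becomes a delegate. If there are no delegates, then the motion fails. Otherwise, there is a second round, in which the motion passes unless all delegates choose to overturn it. We call this the Two Panels mechanism.

We use the model of~\cite{nt25}. Throughout, $\A$ is a set of $n\ge 1$ agents, and a \emph{group} or \emph{coalition} of agents is a subset of $\A$. The outcomes are $\Yes$ and $\No$, and $\overline{o}$ is the outcome opposite to $o$.

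\begin{definition}\label{mechanism}
A \textbf{mechanism} is a finite rooted tree together with
\begin{enumerate}
\item a finite nonempty set $\Delta^a_v$ of actions for each agent $a$ and each decision (non-leaf) node $v$,
\item a function $\tau_v$ from $\prod_{a\in\A}\Delta^a_v$ to the children of $v$, for each decision node $v$,
\item an outcome $\ell(z)$ for each leaf $z$.
\end{enumerate}
\end{definition}
The elements $\delta$ of $\prod_{a}\Delta^a_v$ are the \emph{profiles} at $v$. The number of \emph{rounds} is the height of the tree.

\section{Group Responsibility}

A group is counterfactually responsible for an outcome if, at some moment, it had a strategy to prevent that outcome. Definitions of this kind appear in~\cite{nt19,yazdanpanah,baier}. We use the direct extension of the one in~\cite{nt25}.

\begin{definition}\label{win}
For a group $C$ and an outcome $o$, the set $\win_C(o)$ is defined by backward induction. It contains a leaf $z$ if $\ell(z)=o$. It contains a decision node $v$ if the members of $C$ have actions at $v$ such that $\tau_v(\delta)\in \win_C(o)$ for every profile $\delta$ in which they take these actions.
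\end{definition}
If $v\in \win_C(o)$, then we say that $C$ \emph{can force} $o$ at $v$. In this case, so can every superset of $C$.

\begin{definition}\label{gap-free}
A group is \textbf{responsible} at a leaf $z$ if it can force $\overline{\ell(z)}$ at some decision node on the path from the root to $z$. For an integer $k\ge 1$, a mechanism is \textbf{$k$-gap-free} if at each leaf some group of at most $k$ agents is responsible.
\end{definition}

The $1$-gap-free mechanisms are the gap-free mechanisms of~\cite{nt25}. The Two Panels mechanism is $2$-gap-free. If there are delegates, then there are at most two, and together they can force either outcome. If there are none, then any two members of one panel could have forced $\Yes$ by naming one of themselves.

\begin{lemma}\label{joint}
Let $C_1,\dots,C_r$ be pairwise disjoint groups, and let $v\in \win_{C_i}(o_i)$ for each $i$. Then some path from $v$ to a leaf $z$ lies in all of the sets $\win_{C_i}(o_i)$. In particular, $o_i=\ell(z)$ for each $i$.
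\end{lemma}
\begin{proof}
We use induction on the height of $v$. If $v$ is a leaf, take $z=v$. Otherwise, because the groups are disjoint, a single profile $\delta$ extends the actions that Definition~\ref{win} provides for all of them. Apply the induction hypothesis to $\tau_v(\delta)$.
\end{proof}

All of our lower bounds come from the next lemma. If many disjoint groups secure an outcome at once, then any group that could still prevent it must contain a member of each. The idea of following a winning strategy down to a leaf is taken from~\cite[Lemma~4]{nt25}.

\begin{lemma}\label{packing}
Let $v$ be a node of a $k$-gap-free mechanism. Suppose that no group of at most $k$ agents can force $\overline{o}$ at a proper ancestor of $v$. Then there are no $k+1$ pairwise disjoint groups each of which can force $o$ at $v$.
\end{lemma}
\begin{proof}
Suppose that $C_1,\dots,C_{k+1}$ are such groups. Take the path from $v$ to a leaf $z$ given by Lemma~\ref{joint}. Then $\ell(z)=o$. Some group $D$ with $|D|\le k$ is responsible at $z$, so it can force $\overline{o}$ at an ancestor $u$ of $z$. By the assumption, $u$ is not a proper ancestor of $v$. Hence, $u$ lies on the chosen path, and each $C_i$ can force $o$ at $u$. Since $|D|\le k$, some $C_i$ is disjoint from $D$. This contradicts Lemma~\ref{joint} at node $u$.
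\end{proof}

\section{Voting Rules and Symmetry}

We now state the two requirements that the designer must meet. The first prescribes the distribution of power.

\begin{definition}
A \textbf{voting rule} is a pair $W=(W_{\Yes},W_{\No})$ of families of nonempty groups, both closed under supersets, such that for each group $C$ exactly one of the statements $C\in W_{\Yes}$ and $\A\setminus C\in W_{\No}$ holds. A mechanism \textbf{realises} $W$ if, for each outcome $o$, the groups that can force $o$ at the root are exactly the members of $W_o$.
\end{definition}

Every member of $W_{\Yes}$ meets every member of $W_{\No}$. Under the \emph{quota rule} with quota $q\in\{1,\dots,n\}$, the family $W_o$ consists of the groups of size at least $q_o$, where $q_{\Yes}=q$ and $q_{\No}=n-q+1$. \emph{Majority rule} has $q=\lfloor n/2\rfloor+1$.

\begin{lemma}\label{realise}
If, for both outcomes $o$, every member of $W_o$ can force $o$ at the root, then the mechanism realises $W$.
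\end{lemma}
\begin{proof}
If $C\notin W_o$, then $\A\setminus C\in W_{\overline{o}}$. Hence, $C$ cannot force $o$ at the root by Lemma~\ref{joint}.
\end{proof}

For a family $F$ of nonempty sets, let $\nu(F)$ be the largest number of pairwise disjoint members of $F$. Put
\[
p(W)=\max\{\nu(W_{\Yes}),\nu(W_{\No})\}.
\]
For a quota rule, $\nu(W_o)=\lfloor n/q_o\rfloor$. For majority rule, $p(W)$ is $1$ if $n$ is odd and $2$ if $n$ is even.

The second requirement is equal treatment. An action such as ``I name Alice'' has to be rewritten when the agents are renamed, so we allow permutations to act on actions as well as on nodes.

\begin{definition}\label{symmetry}
Let $G$ be a subgroup of the group $\Sym(\A)$ of all permutations of $\A$. A mechanism is \textbf{$G$-symmetric} if $G$ acts on its nodes and on the set of all its actions so that, for each $g\in G$,
\begin{enumerate}
\item the map $v\mapsto gv$ is an automorphism of the rooted tree that preserves the outcomes at the leaves,
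\item $\Delta^{ga}_{gv}=g\Delta^a_v$ for each agent $a$ and each decision node $v$,
\item $\tau_{gv}(g\delta)=g\tau_v(\delta)$ for each profile $\delta$ at $v$, where $(g\delta)_{ga}=g\delta_a$.
\end{enumerate}
It is \textbf{plainly} $G$-symmetric if this holds with every $g\in G$ fixing every action.
\end{definition}
In a $G$-symmetric mechanism, induction on the height of $v$ gives
\begin{equation}\label{transport}
v\in \win_C(o)\quad\text{iff}\quad gv\in \win_{gC}(o).
\end{equation}

\begin{definition}
A mechanism is \textbf{symmetric} if it is $\Sym(\A)$-symmetric. It is \textbf{anonymous} if it is plainly $\Sym(\A)$-symmetric. It is \textbf{equitable} if it is plainly $G$-symmetric for some $G$ that is transitive on $\A$.
\end{definition}
The last two notions extend to several rounds the anonymity of May~\cite{may} and the equity of Bartholdi, Hann-Caruthers, Josyula, Tamuz, and Yariv~\cite{bartholdi}. The Two Panels mechanism is equitable. To see this, seat the board at a round table with the panels alternating, write the ballots as ``myself'', ``two seats to my left'', and ``two seats to my right'', and let $G$ consist of the rotations.

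An action of a group $H$ on a set is \emph{free} if only the identity has a fixed point. For a nonempty subset $K$ of a set on which $H$ acts, write $\nu_H(K)=\nu(\{hK\mid h\in H\})$. The proof of the next lemma uses a run that never breaks symmetry, a familiar device in the study of leader election~\cite{angluin,bouge}.

\begin{lemma}\label{fixed}
Consider a $k$-gap-free $H$-symmetric mechanism. Suppose that $H$ acts freely on $\A$ or that the symmetry is plain. Then there is a nonempty set $K\subseteq\A$ such that $|K|\le k$ and $\nu_H(K)\le k$.
\end{lemma}
\begin{proof}
Let $v$ be a decision node fixed by $H$. Choose one agent $a$ in each orbit of $H$, choose $d_a\in\Delta^a_v$, and put $\delta_{ha}=hd_a$ for all $h\in H$. Under either assumption, each element of $H$ that fixes $a$ also fixes $d_a$. Thus, $\delta$ is a well-defined profile at $v$. It is fixed by $H$, and hence so is the child $\tau_v(\delta)$. Starting at the root, we obtain a root-to-leaf path of nodes fixed by $H$.

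Let $v$ be the first node on this path at which some group $K$ of at most $k$ agents can force some outcome $o$. Such a node exists because the mechanism is $k$-gap-free. Since $k\ge1$, we may take $K$ to be nonempty. By~\eqref{transport}, every group $hK$ can force $o$ at $v$. Therefore, $\nu_H(K)\le k$ by Lemma~\ref{packing}.
\end{proof}

The two inequalities in Lemma~\ref{fixed} pull in opposite directions, because a small set tends to have many disjoint images. The next definition records the best compromise.

\begin{definition}
For a finite group $H$ acting on itself by left multiplication,
\[
\beta(H)=\min_{\varnothing\ne K\subseteq H}\max\{|K|,\nu_H(K)\}.
\]
For $G\le \Sym(\A)$, let $b(G)$ be the maximum of $\beta(H)$ over the subgroups $H\le G$ that act freely on $\A$.
\end{definition}

\begin{lemma}\label{projection}
If a finite group $H$ acts freely on a finite nonempty set $\Omega$, then $\beta(H)$ is the minimum of $\max\{|K|,\nu_H(K)\}$ over the nonempty sets $K\subseteq\Omega$.
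\end{lemma}
\begin{proof}
Each orbit is a copy of $H$, so the minimum is at most $\beta(H)$. Conversely, choose a point $\omega$ in each orbit and define $\pi(h\omega)=h$. Then $|\pi(K)|\le|K|$ and $\pi(hK)=h\pi(K)$. Sets with disjoint images under $\pi$ are disjoint, so $\nu_H(\pi(K))\le\nu_H(K)$.
\end{proof}

\section{Elected Committees}

We have found two obstacles to small responsible groups: disjoint coalitions in the voting rule and symmetries that a run may fail to break. Our main theorem says that there are no others.

\begin{theorem}\label{main}
Let $G\le \Sym(\A)$, and let $W$ be a voting rule whose two families are invariant under $G$. A $G$-symmetric $k$-gap-free mechanism that realises $W$ exists iff
\[
k\ge\max\{p(W),\,b(G)\}.
\]
If no voting rule is prescribed, then the condition is $k\ge b(G)$. In both cases, three rounds suffice.
\end{theorem}

Braham and van Hees~\cite{bvh}, Duijf and Van De Putte~\cite{duijf}, and Naumov and Tao~\cite{nt25} study when a given procedure leaves no individual responsible. Mohsen and Naumov~\cite{mohsen} redistribute the nodes of a given mechanism so that at least $k$ individuals are responsible for each harmful outcome. Theorem~\ref{main} instead fixes the power and the equality of the agents and optimises over all mechanisms. Its construction borrows two known devices. Coalitions form by submitting identical proposals, as in representations of effectivity functions~\cite{moulin,pauly}, and symmetric choices are made one orbit at a time, as in~\cite{bubboloni}.

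The elected dictator of~\cite{nt25} is replaced by an elected committee. For an outcome $o$ and a nonempty group $R$, the \emph{committee round} $\mathrm{Com}(o,R)$ is a final round in which each agent chooses ``confirm'' or ``overturn''. The outcome is $\overline{o}$ if all members of $R$ overturn, and it is $o$ otherwise. This round has two properties:
\begin{itemize}
\item[(C1)] each member of $R$ alone can force $o$;
\item[(C2)] the group $R$ can force either outcome, so it is responsible at every leaf of the round.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{main}]
$(\Rightarrow)$ Lemma~\ref{packing}, applied at the root, gives $k\ge p(W)$. If $H\le G$ acts freely on $\A$, then Lemmas~\ref{fixed} and~\ref{projection} give $k\ge\beta(H)$, whether or not a rule is prescribed.

$(\Leftarrow)$ We construct a mechanism whose nodes are the sequences of profiles played so far.

\smallskip\noindent\emph{First round.} Each agent submits a triple $(x,o,r)\in G\times\{\Yes,\No\}\times\A$. We call $x$ her \emph{tag} and $(o,r)$ her \emph{proposal}. The group $G$ acts by $g(x,o,r)=(gx,o,gr)$. A proposal $(o,r)$ \emph{passes} if the set of agents who submit it belongs to $W_o$.

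Different proposals have disjoint sets of supporters. Hence, all passing proposals have the same outcome $o$, and there are at most $\nu(W_o)\le k$ of them. If there is at least one, then the mechanism ends with $\mathrm{Com}(o,R)$, where $R=\{r\mid (o,r)\text{ passes}\}$. Otherwise, it moves to a nomination round, which depends on the first-round profile $\delta$.

\begin{claim}\label{families}
One can assign to each first-round profile $\delta$ a nonempty family $F_\delta$ of nonempty groups of size at most $k$ so that $\nu(F_\delta)\le k$ and $F_{g\delta}=gF_\delta$ for all $g\in G$.
\end{claim}
\noindent\emph{Proof of Claim.} Choose one profile $\delta$ in each orbit of $G$, and let $H$ be its stabiliser. Suppose that $h\in H$ fixes an agent $a$. Then $\delta_a=(h\delta)_{ha}=h\delta_a$. Thus, the tag $x$ of agent $a$ satisfies $hx=x$, and so $h=1$. Hence, $H$ acts freely on $\A$ and $\beta(H)\le k$.

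By Lemma~\ref{projection}, there is a nonempty set $K\subseteq\A$ with $\max\{|K|,\nu_H(K)\}=\beta(H)$. Put $F_\delta=\{hK\mid h\in H\}$ and $F_{g\delta}=gF_\delta$. This is well defined because $H$ preserves $F_\delta$.\hfill$\boxtimes$

\smallskip\noindent\emph{Nomination round.} Each agent names an agent. Let $R$ be the set of those agents $r$ who are named by all members of some group in $F_\delta$. Groups that witness different members of $R$ are disjoint, so $|R|\le\nu(F_\delta)\le k$. If $R$ is empty, then the outcome is $\No$. Otherwise, the mechanism ends with $\mathrm{Com}(\Yes,R)$.

\smallskip\noindent\emph{Symmetry.} Let $G$ act naturally on nominations, trivially on ``confirm'' and ``overturn'', and term by term on sequences of profiles. Because $W$ is invariant, $(o,r)$ passes under $\delta$ iff $(o,gr)$ passes under $g\delta$. Together with Claim~\ref{families}, this shows that $g$ maps nomination rounds to nomination rounds, replaces each set $R$ by $gR$, and preserves the outcome that a committee is asked to confirm. The conditions of Definition~\ref{symmetry} follow.

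\smallskip\noindent\emph{Power.} Let $C\in W_o$ and $r\in C$. If all members of $C$ propose $(o,r)$, then this proposal passes, whatever the others do. Agent $r$ then sits on the committee and forces $o$ by (C1). By Lemma~\ref{realise}, the mechanism realises $W$.

\smallskip\noindent\emph{Responsibility.} After a committee round, the committee is responsible by (C2), and it has at most $k$ members. Every other leaf follows a nomination round with $R=\varnothing$ and has outcome $\No$. In that round, any $K\in F_\delta$ could have forced $\Yes$ by unanimously naming one of its members, who would then confirm. Thus, $K$ is responsible, and $|K|\le k$.

\smallskip
If no rule is prescribed, then omit the proposals and always proceed to the nomination round.
\end{proof}

Taking $G$ to be trivial solves the design problem without a symmetry requirement.

\begin{corollary}
A voting rule $W$ is realised by a $k$-gap-free mechanism iff $k\ge p(W)$. In particular, it is realised by a gap-free mechanism iff $W_{\Yes}=W_{\No}$.
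\end{corollary}
\begin{proof}
The trivial group has $b(G)=1$. If $p(W)=1$ and $C\in W_o$, then $\A\setminus C\notin W_o$, and so $C\in W_{\overline{o}}$. Conversely, if $W_{\Yes}=W_{\No}$, then any two members of this family meet.
\end{proof}

For instance, the rule that requires $60$ votes out of $100$ can be realised with responsible groups of at most two, but not with responsible individuals. In contrast, every mechanism that realises unanimity has a leaf at which no proper subset of $\A$ is responsible.

\section{Equitable Mechanisms}

The Two Panels mechanism is equitable and $2$-gap-free with six agents. The next theorem shows that this is impossible with seven.

\begin{theorem}\label{equitable}
\leavevmode
\begin{enumerate}
\item If an equitable mechanism with $n$ agents is $k$-gap-free, then $n\le k^3-k^2+k$.
\item If $k-1$ is a prime power and $n=k^3-k^2+k$, then majority rule is realised by an equitable $k$-gap-free mechanism.
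\item For every $n$, each voting rule $W$ that is invariant under an $n$-cycle is realised by an equitable $k$-gap-free mechanism with $k=\max\{p(W),\,2\lceil (n/2)^{1/3}\rceil\}$.
\end{enumerate}
The mechanisms in items 2 and 3 have at most three rounds.
\end{theorem}

The closest earlier result is the square-root law of Bartholdi et al.~\cite{bartholdi}. They show that, in an equitable one-round vote, a coalition that can force both outcomes has at least $\sqrt n$ members, and that this order is attainable. Their argument also applies to responsibility in one round. A one-round $k$-gap-free mechanism has groups $K$ and $K'$ of size at most $k$ that can force opposite outcomes at the root. Every image $gK$ must meet $K'$, and averaging over a transitive group gives $k^2\ge n$. Thus, three rounds lower the exponent from $1/2$ to $1/3$, and further rounds do not lower it again.

We need a standard counting lemma. See~\cite{roche} for such bounds in abelian groups.

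\begin{lemma}\label{translates}
Let $K$ and $P$ be nonempty subsets of a finite group $H$. Then $\nu_H(K)\ge |H|/|KK^{-1}|$. If $PP^{-1}\subseteq KK^{-1}$, then $\nu_H(K)\le |H|/|P|$.
\end{lemma}
\begin{proof}
The sets $xK$ and $yK$ meet iff $x^{-1}y\in KK^{-1}$. Let $x_1K,\dots,x_rK$ be a largest family of pairwise disjoint translates. By maximality, the sets $x_iKK^{-1}$ cover $H$. If $PP^{-1}\subseteq KK^{-1}$, then the sets $x_iP$ are pairwise disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{equitable}]
\emph{Item 1.} Let the mechanism be plainly $G$-symmetric for a transitive group $G$. By Lemma~\ref{fixed}, there is a set $K$ of size $j$, where $1\le j\le k$, such that the family $F=\{gK\mid g\in G\}$ has $\nu(F)\le k$. By transitivity, each agent belongs to the same number $d\ge1$ of members of $F$. Hence, $j|F|=nd$.

F\"uredi's theorem on fractional matchings~\cite{furedi,fks} implies that a family $F$ of $j$-element sets, in which each point lies in at most $d$ members, satisfies $|F|/d\le (j-1+1/j)\,\nu(F)$. Therefore,
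\[
n\le (j^2-j+1)\,\nu(F)\le (k^2-k+1)\,k.
\]

\emph{Items 2 and 3.} Let $G\cong\mathbb{Z}_n$ be generated by an $n$-cycle that preserves the rule. A subgroup of $G$ produces only some of the translates of a set, so Lemma~\ref{projection} gives $b(G)=\beta(\mathbb{Z}_n)$.

Any $G$-symmetric mechanism becomes plainly $G$-symmetric after a renaming of its actions. Indeed, fix an agent $a_0$, and let $t_a$ be the unique element of $G$ such that $t_aa_0=a$. Rename each action $d$ of agent $a$ as $t_a^{-1}d$. Since $t_{ga}=gt_a$, action $gd$ of agent $ga$ receives the same name as action $d$ of agent $a$. Thus, by Theorem~\ref{main}, it remains to bound $\beta(\mathbb{Z}_n)$.

In item~2, let $P$ be the subgroup of $\mathbb{Z}_n$ of order $k^2-k+1$. By Singer's theorem~\cite{singer}, this cyclic group has a $k$-element subset $K$ with $K-K=P$. Lemma~\ref{translates} gives $\nu_{\mathbb{Z}_n}(K)\le n/|P|=k$. Hence, $\beta(\mathbb{Z}_n)\le k$. Also, $p(W)\le2\le k$ for majority rule.

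In item~3, let $s=\lceil (n/2)^{1/3}\rceil$ and take, modulo $n$,
\[
K=\{0,1,\dots,s-1\}\cup\{s,2s,\dots,s^2\},\qquad P=\{0,1,\dots,s^2-1\}.
\]
Then $|K|\le 2s$ and $P-P\subseteq K-K$. Since $|P|=\min\{s^2,n\}$, Lemma~\ref{translates} gives $\nu_{\mathbb{Z}_n}(K)\le\max\{n/s^2,1\}\le 2s$. Hence, $\beta(\mathbb{Z}_n)\le 2s$.
\end{proof}

Item~1 needs the symmetry to be plain. The Mathieu group $M_{11}$ has a transitive action on twelve points in which every element of prime order has a fixed point~\cite{giudici}. No nontrivial subgroup acts freely, so Theorem~\ref{main} yields a gap-free $M_{11}$-symmetric mechanism for twelve agents.

\section{Symmetric Mechanisms}

We now let ballots mention names but require invariance under every renaming. Let $\sigma(n)$ be the least $k$ for which there is a symmetric $k$-gap-free mechanism with $n$ agents. This number is governed by the structure of the groups of order $n$.

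\begin{lemma}\label{solvable}
If a group $H$ of order $n$ has a solvable subgroup of order at least $n^{2/3}/4$, then $\beta(H)\le 4n^{1/3}$. \emph{[proof in Appx.~\ref{aux}]}
\end{lemma}

\begin{lemma}\label{general}
Every group $H$ of order $n$ has $\beta(H)\le 8n^{2/5}$. \emph{[proof in Appx.~\ref{aux}]}
\end{lemma}

\begin{lemma}\label{suzuki}
There is a constant $c>0$ such that every sufficiently large Suzuki group $H$, of order $n$, has $\beta(H)\ge c\,(n\log n)^{1/3}$. \emph{[proof in Appx.~\ref{aux}]}
\end{lemma}

\begin{theorem}\label{symmetric}
The number $\sigma(n)$ is the maximum of $\beta(H)$ over all groups $H$ of order $n$. A quota rule $W$ is realised by a symmetric $k$-gap-free mechanism iff $k\ge\max\{p(W),\sigma(n)\}$. Moreover,
\begin{enumerate}
\item $n^{1/3}\le \sigma(n)\le 8n^{2/5}$ for every $n$,
\item $\sigma(n)\le 4n^{1/3}$ for every $n$ not divisible by $4$, and also for all $n$ in a set of natural density one,
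\item $\sigma(n)\ge c\,(n\log n)^{1/3}$ for a constant $c>0$ and infinitely many $n$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{symmetric proof}. Item~3 shows that item~2 cannot be extended to all $n$, even with a larger constant. Informally, an optimal construction arranges the agents in panels of about $n^{2/3}$ members, and a Suzuki group has no subgroup, or even approximate subgroup, of that size.

\section{Anonymous Mechanisms}

In an anonymous mechanism, a coalition cannot name its delegate, and outsiders can copy the actions of any of its members. This raises the cube root to a square root. The construction below adapts the lightest-bin idea of Feige~\cite{feige}.

\begin{theorem}\label{anonymous}
If an anonymous mechanism with $n$ agents is $k$-gap-free, then $n<k(k+1)$. A quota rule $W$ is realised by an anonymous $k$-gap-free mechanism iff $n<k(k+1)$ and $k\ge p(W)$. Three rounds suffice.
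\end{theorem}
\begin{proof}
Apply Lemma~\ref{fixed} with $H=\Sym(\A)$. The images of $K$ are all sets of size $|K|$. Hence, $\lfloor n/k\rfloor\le\lfloor n/|K|\rfloor\le k$, which gives $n<k(k+1)$. The condition $k\ge p(W)$ is necessary by Lemma~\ref{packing}.

Conversely, suppose that both conditions hold. In the first round, an ordinary vote under $W$ selects a provisional outcome $o$. Put $m=\min\{k,q_o\}$. The two conditions imply $\lfloor n/m\rfloor\le k$. In the second round, each agent chooses one of $m$ numbered bins. If some bin is empty, then the outcome is $\overline{o}$. Otherwise, let $R$ be the set of agents in the least occupied bin, with ties broken by bin number. The mechanism ends with $\mathrm{Com}(o,R)$. With sequences of profiles as its nodes, this mechanism is anonymous.

In the second round, any $m$ agents can force $o$. They choose different bins, so one of them joins $R$, and (C1) applies. Hence, they are responsible if a bin is left empty. At every other leaf, the committee is responsible, and it has at most $\lfloor n/m\rfloor\le k$ members. Finally, a group in $W_o$ can make $o$ the provisional outcome and has at least $m$ members, so it can force $o$ at the root. By Lemma~\ref{realise}, the mechanism realises $W$.
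\end{proof}

\section{Conclusion}

For deterministic binary decisions, the smallest responsible group that a designer can guarantee is the larger of two numbers. One depends only on the voting rule and the other only on the required symmetry. For equitable mechanisms that realise majority rule, it has order $n^{1/3}$. For symmetric mechanisms, we have an exact formula but have not determined its growth for all $n$. We do not know whether $\sigma(n)=n^{1/3+o(1)}$.

Hiding information cannot improve these bounds. A group that knows how to prevent an outcome is, in particular, able to prevent it (compare~\cite[Lemma~1]{nt25}), and our constructions have perfect information. The bounds do concern the worst case. In the mechanism of Theorem~\ref{main}, a group of at most $p(W)$ agents is responsible unless the first-round profile has a nontrivial symmetry. Also, realising a rule preserves what coalitions can achieve, but it may require them to coordinate on a delegate.

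The restrictions to deterministic and binary decisions both matter. A lottery could choose a dictator while treating everyone equally. For a deterministic example with four alternatives $w$, $x$, $y$, and $z$, seat a prime number of agents at a round table and let each veto either $w$ or $x$. If all veto the same one, then the other is chosen. Otherwise, the rotations of the pattern of vetoes are all distinct, and the agent at whom the lexicographically least rotation starts chooses between $y$ and $z$. This mechanism is equitable, and some individual could have prevented each of its outcomes.

\begin{thebibliography}{99}\small

\bibitem{aks} N.~Alon, M.~Krivelevich, and B.~Sudakov. Coloring graphs with sparse neighborhoods. \emph{Journal of Combinatorial Theory, Series B}, 77, 1999.

\bibitem{angluin} D.~Angluin. Local and global properties in networks of processors. In \emph{STOC}, 1980.

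\bibitem{baier} C.~Baier, F.~Funke, and R.~Majumdar. A game-theoretic account of responsibility allocation. In \emph{IJCAI}, 2021.

\bibitem{bartholdi} L.~Bartholdi, W.~Hann-Caruthers, M.~Josyula, O.~Tamuz, and L.~Yariv. Equitable voting rules. \emph{Econometrica}, 89, 2021.

\bibitem{bouge} L.~Boug\'e. On the existence of symmetric algorithms to find leaders in networks of communicating sequential processes. \emph{Acta Informatica}, 25, 1988.

\bibitem{bg} J.~Bourgain and A.~Gamburd. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb{F}_p)$. \emph{Annals of Mathematics}, 167, 2008.

\bibitem{bvh} M.~Braham and M.~van Hees. Voids or fragmentation: moral responsibility for collective outcomes. \emph{The Economic Journal}, 128, 2018.

\bibitem{bubboloni} D.~Bubboloni and M.~Gori. Breaking ties in collective decision making. arXiv:1706.10165, 2017.

\bibitem{duijf} H.~Duijf and F.~Van De Putte. The problem of no hands: responsibility voids in collective decisions. \emph{Social Choice and Welfare}, 58, 2022.

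\bibitem{feige} U.~Feige. Noncryptographic selection protocols. In \emph{FOCS}, 1999.

\bibitem{ft} W.~Feit and J.~G. Thompson. Solvability of groups of odd order. \emph{Pacific Journal of Mathematics}, 13, 1963.

\bibitem{furedi} Z.~F\"uredi. Maximum degree and fractional matchings in uniform hypergraphs. \emph{Combinatorica}, 1, 1981.

\bibitem{fks} Z.~F\"uredi, J.~Kahn, and P.~D. Seymour. On the fractional matching polytope of a hypergraph. \emph{Combinatorica}, 13, 1993.

\bibitem{giudici} M.~Giudici. Quasiprimitive groups with no fixed point free elements of prime order. \emph{Journal of the London Mathematical Society}, 67, 2003.

\bibitem{jn25} J.~Jiang and P.~Naumov. Responsibility gap and diffusion in sequential decision-making mechanisms. arXiv:2507.02582, 2025.

\bibitem{kozma} G.~Kozma and A.~Lev. Bases and decomposition numbers of finite groups. \emph{Archiv der Mathematik}, 58, 1992.

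\bibitem{lev} A.~Lev. On large subgroups of finite groups. \emph{Journal of Algebra}, 152, 1992.

\bibitem{may} K.~O. May. A set of independent necessary and sufficient conditions for simple majority decision. \emph{Econometrica}, 20, 1952.

\bibitem{mohsen} S.~Mohsen and P.~Naumov. Peer oversight in collective decision making. arXiv:2608.28754, 2026.

\bibitem{moulin} H.~Moulin and B.~Peleg. Cores of effectivity functions and implementation theory. \emph{Journal of Mathematical Economics}, 10, 1982.

\bibitem{nt19} P.~Naumov and J.~Tao. Blameworthiness in strategic games. In \emph{AAAI}, 2019.

\bibitem{nt25} P.~Naumov and J.~Tao. Responsibility gap in collective decision making. In \emph{IJCAI}, 2025. arXiv:2505.06312.

\bibitem{pauly} M.~Pauly. A modal logic for coalitional power in games. \emph{Journal of Logic and Computation}, 12, 2002.

\bibitem{ps} L.~Pyber and E.~Szab\'o. Growth in finite simple groups of Lie type. \emph{Journal of the American Mathematical Society}, 29, 2016. arXiv:1005.1858.

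\bibitem{roche} O.~Roche-Newton, I.~D. Shkredov, and A.~Winterhof. Packing sets. arXiv:1611.00529, 2016.

\bibitem{singer} J.~Singer. A theorem in finite projective geometry and some applications to number theory. \emph{Transactions of the American Mathematical Society}, 43, 1938.

\bibitem{suzuki62} M.~Suzuki. On a class of doubly transitive groups. \emph{Annals of Mathematics}, 75, 1962.

\bibitem{tao} T.~Tao. Product set estimates for non-commutative groups. \emph{Combinatorica}, 28, 2008.

\bibitem{thompson} D.~F. Thompson. Moral responsibility of public officials: the problem of many hands. \emph{American Political Science Review}, 74, 1980.

\bibitem{yazdanpanah} V.~Yazdanpanah, M.~Dastani, W.~Jamroga, N.~Alechina, and B.~Logan. Strategic responsibility under imperfect information. In \emph{AAMAS}, 2019.

\end{thebibliography}

\clearpage
\begin{center}\Large\scshape Technical Appendix\end{center}
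\appendix

\section{Auxiliary Lemmas}\label{aux}

Using the classification of finite simple groups, Lev~\cite{lev} proved that every finite group $L$ of composite order has a proper subgroup of order at least $\sqrt{|L|}$. The following consequence is essentially due to Kozma and Lev~\cite{kozma}. We include a proof to fix the constants.

\begin{lemma}\label{factor}
For each finite group $L$ and each real $y$ with $1\le y\le |L|$, there are sets $X,Y\subseteq L$ such that $L=XY$, $|X|\le 2y$, and $|Y|\le 2|L|/y$.
\end{lemma}
\begin{proof}
We use induction on $|L|$. Since $L=XY$ implies $L=Y^{-1}X^{-1}$, we may exchange $y$ with $|L|/y$ and assume $y\le\sqrt{|L|}$.

If $L$ is cyclic with generator $g$, then put $s=\lceil y\rceil$ and take $X=\{g^i\mid 0\le i<s\}$ and $Y=\{g^{sj}\mid 0\le j<\lceil |L|/s\rceil\}$. Otherwise, Lev's theorem gives a proper subgroup $L_0$ with $|L_0|\ge y$. By the induction hypothesis, $L_0=XY_0$, where $|X|\le2y$ and $|Y_0|\le 2|L_0|/y$. Take $Y=Y_0T$, where $T$ is a set of representatives of the right cosets of $L_0$.
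\end{proof}

\noindent\textbf{Lemma~\ref{solvable}.} \emph{If a group $H$ of order $n$ has a solvable subgroup of order at least $n^{2/3}/4$, then $\beta(H)\le 4n^{1/3}$.}
\begin{proof}
If $n\le 8$, then $K=H$ gives $\beta(H)\le n\le4n^{1/3}$. Suppose that $n>8$, and put $x=n^{2/3}/4>1$. A composition series of the solvable subgroup has consecutive terms $L\lhd L'$ with $|L|<x\le|L'|$. The quotient $L'/L$ is cyclic. Let $gL$ generate it, and put
\[
s=\lceil x/|L|\rceil,\qquad P=\bigcup_{0\le j<s}Lg^j,\qquad J=\{g^j\mid -s<j<s\}.
\]
Since $s\le[L':L]$, the $s$ cosets are distinct. Hence, $x\le|P|=s|L|\le2x$, and so $(2s-1)|L|\le 4x$. Because $g$ normalises $L$, we have $PP^{-1}=LJ$.

We next find sets $X$ and $Y$, each of size at most $4\sqrt x$, such that $LJ\subseteq XY$. Put $y=2\sqrt{x}$.

\smallskip\noindent\emph{Case 1}: $|L|\ge y$. By Lemma~\ref{factor}, $L=XY_0$ with $|X|\le2y$ and $|Y_0|\le2|L|/y$. Take $Y=Y_0J$. Then $|Y|\le 2(2s-1)|L|/y\le 8x/y=4\sqrt x$.

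\smallskip\noindent\emph{Case 2}: $|L|<y$. Put $u=\lceil y/|L|\rceil$ and take
\[
X=\bigcup_{0\le i<u}Lg^i,\qquad Y=\{g^{1-s+uj}\mid 0\le j<\lceil(2s-1)/u\rceil\}.
\]
Then $LJ\subseteq XY$. Also, $|X|\le u|L|\le2y$ and $|Y|\le 4x/y+1\le4\sqrt x$.

\smallskip
In both cases, let $K=X\cup Y^{-1}$. Then $|K|\le8\sqrt x=4n^{1/3}$ and $PP^{-1}\subseteq XY\subseteq KK^{-1}$. By Lemma~\ref{translates}, $\nu_H(K)\le n/x=4n^{1/3}$.
\end{proof}

\noindent\textbf{Lemma~\ref{general}.} \emph{Every group $H$ of order $n$ has $\beta(H)\le 8n^{2/5}$.}
\begin{proof}
We may assume $n>1$. Let $M$ be minimal among the subgroups of $H$ of order greater than $n^{4/5}$. If $M$ has prime order, then Lemma~\ref{solvable} applies. Otherwise, Lev's theorem and the minimality of $M$ give a subgroup $L$ with $n^{2/5}<|L|\le n^{4/5}$.

By Lemma~\ref{factor}, $L=XY$ with $|X|,|Y|\le2\sqrt{|L|}$. The set $D=X\cup Y^{-1}$ satisfies $DD^{-1}=L$. Let $T$ consist of $\lceil n^{3/5}/|L|\rceil$ elements from distinct left cosets of $L$. Put $K=TD$ and $P=TL$. Then $KK^{-1}=TLT^{-1}=PP^{-1}$ and $|P|\ge n^{3/5}$. Hence, $\nu_H(K)\le n^{2/5}$ by Lemma~\ref{translates}. Finally,
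\[
|K|\le 4\sqrt{|L|}\left(\frac{n^{3/5}}{|L|}+1\right)\le 8n^{2/5}.\qedhere
\]
\end{proof}

The proof of Lemma~\ref{suzuki} uses four published results. The way in which it combines (F2) and (F3) follows Bourgain and Gamburd~\cite{bg}.
\begin{itemize}
\item[(F1)] \cite{suzuki62} For $q=2^{2j+1}\ge8$, the Suzuki group $\mathrm{Sz}(q)$ is simple and has order $n=q^2(q-1)(q^2+1)$. Each of its proper subgroups has order at most $q^2(q-1)$, which is less than $n^{3/5}$.

\item[(F2)] \cite{ps} There are constants $c_1,\varepsilon>0$ such that each generating set $B$ of a Suzuki group $H$ satisfies $BBB=H$ or $|BBB|\ge c_1|B|^{1+\varepsilon}$.

\item[(F3)] \cite{tao} There is a constant $C\ge1$ with the following property. Let $S$ be a finite nonempty subset of a group, and let $R\ge2$. If the equation $s_1s_2=s_3s_4$ has at least $|S|^3/R$ solutions in $S^4$, then the group has a subset $B$ with $|B|\ge R^{-C}|S|$ and $|BBB|\le R^{C}|S|$. This is the non-commutative Balog--Szemer\'edi--Gowers theorem, with $B$ the approximate group that it provides.

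\item[(F4)] \cite{aks} There is a constant $c_2>0$ with the following property. Suppose that a graph has $n$ vertices and maximum degree $d$, and that the neighbourhood of each vertex spans at most $d^2/f$ edges, where $2\le f\le d^2$. Then the graph has an independent set of size at least $c_2\,n\log f/d$.
\end{itemize}

\noindent\textbf{Lemma~\ref{suzuki}.} \emph{There is a constant $c>0$ such that every sufficiently large Suzuki group $H$, of order $n$, has $\beta(H)\ge c\,(n\log n)^{1/3}$.}
\begin{proof}
Fix $\eta>0$ so small that $\gamma=2C\eta$ satisfies
\begin{equation}\label{eta}
\gamma<1/15\qquad\text{and}\qquad(2/3-\gamma)(1+\varepsilon)>2/3+\gamma.
\end{equation}
Let $k=\beta(H)$, and let $K$ attain this value. We may assume that $k\le(n\log n)^{1/3}$. Put $S=KK^{-1}\setminus\{1\}$ and $d=|S|$. By Lemma~\ref{translates}, $n/k-1\le d\le k^2$. Hence, $d=n^{2/3+o(1)}$.

Consider the $d$-regular graph on $H$ in which $x$ and $y$ are adjacent if $x^{-1}y\in S$. The translates of $K$ by the vertices of an independent set are pairwise disjoint. Thus, each independent set has at most $k$ vertices.

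\begin{claim}
If $n$ is sufficiently large, then each neighbourhood spans at most $d^2/n^{\eta}$ edges.
\end{claim}
\noindent\emph{Proof of Claim.} Let $r(w)$ be the number of pairs $(s,s')\in S\times S$ with $ss'=w$. The neighbourhood of $x$ is $xS$, and its vertices $xs$ and $xw$ are adjacent iff $w=ss'$ for some $s'\in S$. Hence, it spans at most $\sum_{w\in S}r(w)$ edges. Suppose that this sum exceeds $d^2/n^\eta$. By the Cauchy--Schwarz inequality,
\[
\sum_{w\in H}r(w)^2\ge\frac1d\Bigl(\sum_{w\in S}r(w)\Bigr)^2\ge\frac{d^3}{n^{2\eta}}.
\]
By (F3) with $R=n^{2\eta}$, there is a set $B$ such that
\[
|B|\ge n^{2/3-\gamma-o(1)}\qquad\text{and}\qquad|BBB|\le n^{2/3+\gamma+o(1)}.
\]
For large $n$, the first inequality in~\eqref{eta} gives $|B|>n^{3/5}$ and $|BBB|<n$. Thus, $B$ generates $H$ by (F1), and $|BBB|\ge c_1|B|^{1+\varepsilon}$ by (F2). For large $n$, this contradicts the second inequality in~\eqref{eta}.\hfill$\boxtimes$

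\smallskip
By the claim and (F4) with $f=n^\eta$,
\[
k\ge \frac{c_2\,\eta\, n\log n}{d}\ge \frac{c_2\,\eta\, n\log n}{k^2}.
\]
Therefore, the lemma holds with $c=\min\{1,(c_2\eta)^{1/3}\}$.
\end{proof}

\section{Proof of Theorem~\ref{symmetric}}\label{symmetric proof}

\begin{proof}
By Theorem~\ref{main}, $\sigma(n)=b(\Sym(\A))$, and the statement about quota rules follows from the same theorem.

Every group of order $n$ acts freely on $\A$, through an identification of $\A$ with the group. Conversely, if a group $L$ acts freely on $\A$, then $|L|$ divides $n$. Hence, $L$ is a subgroup of the group $H=L\times\mathbb{Z}_{n/|L|}$ of order $n$. The group $L$ acts freely on $H$, and $\nu_L(K)\le\nu_H(K)$ for each nonempty $K\subseteq H$. Thus, $\beta(L)\le\beta(H)$ by Lemma~\ref{projection}. This proves the formula for $\sigma(n)$.

\smallskip\noindent\emph{Item 1.} If $H$ has order $n$, then Lemma~\ref{translates} gives $n\le|K|^2\nu_H(K)$ for each nonempty $K\subseteq H$. Hence, $\beta(H)\ge n^{1/3}$. The upper bound is Lemma~\ref{general}.

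\smallskip\noindent\emph{Item 2.} A group of odd order is solvable~\cite{ft}. A group of twice odd order has a normal subgroup of index two, so it is solvable as well. Thus, Lemma~\ref{solvable} covers every $n$ not divisible by $4$.

For the density statement, let $\mathcal{M}$ be the set of orders of finite, possibly empty, direct products of non-abelian finite simple groups. By the order formulas in the classification, the sum of $1/|T|$ over all non-abelian finite simple groups $T$ converges. Hence,
\[
\sum_{m\in\mathcal{M}}\frac1m\le\prod_T\Bigl(1-\frac1{|T|}\Bigr)^{-1}<\infty.
\]
Given $\theta>0$, choose an integer $z\ge1$ such that the terms with $m>z$ sum to less than $\theta$. The integers divisible by some $m\in\mathcal{M}$ with $m>z$ then have upper density at most $\theta$.

Let $n$ be any other positive integer. Let $H$ be a group of order $n$, and let $N$ be its largest solvable normal subgroup. The socle of $H/N$ is a direct product of non-abelian simple groups. Its order divides $n$ and is therefore at most $z$. The group $H/N$ acts faithfully on its socle by conjugation, so $[H:N]\le z!$. Thus, $|N|\ge n/z!\ge n^{2/3}/4$ once $n$ is large enough in terms of $z$, and Lemma~\ref{solvable} applies. It follows that the integers $n$ with $\sigma(n)>4n^{1/3}$ have upper density at most $\theta$. Since $\theta$ is arbitrary, they have density zero.

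\smallskip\noindent\emph{Item 3.} Let $n$ range over the orders of the Suzuki groups and apply Lemma~\ref{suzuki}.
\end{proof}

\end{document}
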